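# Altruism without equilibrium: Neutral role switching and the dynamics of coexistence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Argasinski and Rudnicki extended Hamilton's rule to populations whose members move between the roles of donor and receiver. We ask whether this movement alone can keep cooperators and noncooperators together in their kin selection model. We allow any finite, connected set of donor and receiver states, with constant switching intensities that are the same for both strategies. The relatedness lies strictly between 0 and 1.

We first show that there is at most one mixed rest point, and that it is always unstable. If the states form a line running from donors to receivers, as in the original two-state model, then one strategy is eliminated from almost every initial state.

Our main result is that the rest point is the only hyperbolic attractor that neutral switching cannot produce. For every admissible cost, benefit and relatedness, every smooth flow without rest points on a closed manifold occurs, up to an arbitrarily small perturbation, on an attracting manifold of mixed populations. In particular, the strategies can coexist on a stable cycle or on a chaotic attractor, at frequencies near any prescribed value. The mechanism can be chosen so that both the classical Hamilton's rule and its extension fail at every frequency. The mechanisms constructed have many states and widely separated intensities, and their attractors are local.

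**List of important symbols:**

| Symbol | Meaning |
|---|---|
| $n_s=(n_s^i)$, $q_s$ | numbers and state distribution of carriers of strategy $s=C,N$ |
| $q_s^D$ | fraction of donors among carriers of $s$ |
| $g$ | frequency of cooperators |
| $B$, $C$, $r$ | benefit, cost, relatedness |
| $S$ | excess mortality of an unhelped receiver over a noncooperating donor |
| $\Lambda^{i,j}$ | intensity of switching from state $i$ to state $j$ |
| $b=(1-r)B$, $\delta=C+rB$ | auxiliary constants |
| $\theta=bg-S$ | growth rate of a receiver minus that of a donor, among noncooperators |
| $A(\theta)$, $\lambda(\theta)$ | growth matrix and its dominant eigenvalue |
| $F(g)$ | advantage of cooperators under stable state distributions |

## 1 Introduction

In the simplest model of altruism among kin, costs and benefits are additive and Hamilton's rule [1] does not depend on the frequency of cooperators. One strategy therefore replaces the other. Stable mixtures are usually explained by nonadditive payoffs [4, 5, 6]. For a fixed class structure and sufficiently similar strategies, invasion still generically implies substitution [7].

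Argasinski and Rudnicki [2] found another source of frequency dependence. In their model an individual keeps the role of donor or receiver for some time. For example, it stays on the border of the habitat, where it can spot a predator. Mortality then gives the two strategies different role distributions, even if both switch roles with the same intensities. The resulting rule for cooperation among kin depends on the frequency of cooperators. Theorem 1 of [2] solves this inequality for given role distributions, and points to a stable mixed state when donors are more common among cooperators.

However, the role distributions depend on the frequency themselves, and they respond to it with a delay. This suggests the following question. **Can strategically neutral role switching maintain both strategies, and if so, what dynamics can the mixed population have?**

Coexistence through self-generated oscillations is known in resource competition [8] and in competition between stage-structured species [9]. Cycles and chaos have recently been reported under constant selection on haplotypes [10]. Arbitrary dynamics are known to occur in competition among many species with freely chosen growth functions [11], and in large Lotka–Volterra systems [12]. In those constructions the dynamics are put into the interactions or the fitnesses. Here there are two strategies, the additive payoffs are fixed in advance, and the only feedback is the frequency of cooperators. We may choose only a Markov chain, which both strategies must share. To our knowledge, the attractors possible under this restriction have not been studied.

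## 2 Goals of the paper

### 2.1 Preliminary results: obstacles to coexistence

We show that neutral switching never produces a stable mixed rest point (Theorem 1). For habitats made of layers between a border and an interior, we exclude all other forms of stable coexistence as well (Theorem 2). This covers the two-state model of [2] with constant neutral intensities.

### 2.2 Main result: coexistence without a rest point

We show that general neutral mechanisms approximate every flow without rest points on a closed manifold, even when the rule for cooperation predicts the loss of cooperators at every frequency (Theorem 3). Together with Theorem 1, this determines exactly which hyperbolic attractors a mixed population can have (Theorem 4).

### 2.3 Methods

We use the payoffs of [2] and the multistate switching equations of [3]. Part one rests on convexity of the dominant eigenvalue [14] and on total positivity [15, 16]. Part two follows the general plan of Poláčik's method of realization of vector fields [13]. It borrows Takens' embedding by derivatives [18], stabilization by a weighted Gramian [19], Carleman's use of monomials as variables, and Erlang's method of stages. The proofs are in the appendices.

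## 3 Part one, preliminary results: obstacles to coexistence

### 3.1 The model

There are finitely many states. Each is a donor state or a receiver state, and both kinds occur. A **neutral mechanism** is an irreducible family of constant intensities $\Lambda^{i,j}\geq0$ on these states, shared by both strategies. Let $Q$ be the matrix with $Q_{ji}=\Lambda^{i,j}$ for $i\ne j$ and zero column sums. We write $|x|$ for the sum of the coordinates of a vector $x$. Thus
$$g=\frac{|n_C|}{|n_C|+|n_N|},\qquad q_s=\frac{n_s}{|n_s|}.$$

As in the kin selection case of [2], all individuals have the same background growth rate $R_b$, and the mortalities are as follows.

| | donor | receiver |
|---|---|---|
| noncooperator | $d_N^D$ | $d_N^D+S-(1-r)gB$ |
| cooperator | $d_N^D+C$ | $d_N^D+S-[r+(1-r)g]B$ |

Throughout the paper the parameters are **admissible**, which means
$$S\geq B>0,\qquad C>0,\qquad 0<r<1.$$

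Put $\chi=C/\delta\in(0,1)$. Let $\xi_i=1-\chi$ in receiver states and $\xi_i=-\chi$ in donor states. Subtracting the common term $R_b-d_N^D+\chi\theta$ from all growth rates does not affect proportions, and gives
$$\dot n_N=A(\theta)n_N,\qquad \dot n_C=A(\theta+\delta)n_C,\qquad \theta=bg-S, \tag{1}$$
where
$$A(\theta)=Q+\theta\operatorname{diag}(\xi_i). \tag{2}$$
We always regard (1) as a system for proportions, that is, on the simplex. A population is **mixed** if $0<g<1$.

### 3.2 The rule for cooperation

Let $\lambda(\theta)$ be the dominant eigenvalue of $A(\theta)$, and put
$$F(g)=\lambda(bg-S+\delta)-\lambda(bg-S).$$
When $g$ is held fixed, the distributions $q_s$ converge to the dominant eigenvectors. Summing the eigenvector equations gives $F=(\theta+\delta)(1-q_C^D)-\theta(1-q_N^D)-C$. With $D=S-B-C$, the inequality $F(g)>0$ therefore reads
$$\Big[(q_C^D-q_N^D)\big(1-(1-r)g\big)+(1-q_C^D)r\Big]B+(q_C^D-q_N^D)D>q_N^DC. \tag{3}$$
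This is the rule of [2], evaluated at the stable role distributions. The classical Hamilton's rule is
$$rB(1-q^D)>Cq^D, \tag{4}$$
where $q^D$ is the stationary probability of the donor role under $Q$. Since $\lambda'(0)=1-q^D-\chi$, it is equivalent to $\lambda'(0)>0$.

**THEOREM 1.** *For every neutral mechanism, $F'>0$ on $[0,1]$. System (1) has at most one mixed rest point. If it exists, its Jacobian matrix has a positive real eigenvalue.*

Proof in Appendix 1.

So with constant intensities, the stable mixed state suggested in [2] requires that the two strategies switch differently.

Call a mechanism **layered** if its states can be arranged in a line so that switching occurs only between neighbors and all donor states precede all receiver states. Every two-state mechanism is layered.

**THEOREM 2.** *Let the neutral mechanism be layered.*

*a) If $F(0)\geq0$, then $g(t)\to1$ from every mixed state. If $F(1)\leq0$, then $g(t)\to0$ from every mixed state.*

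*b) If $F(0)<0<F(1)$, then $g(t)$ tends to $0$ or to $1$ from Lebesgue almost every initial state.*

Proof in Appendix 2.

## 4 Part two, main results: coexistence without a rest point

### 4.1 Rationale for part two

A general mechanism can describe a routine with several stages in each role. The state distribution then records the recent history of $g$, and selection depends on this record. Rule (3) tests only constant histories. We will show that it does not determine what happens along nonconstant ones.

Fix a smooth vector field $X$ without zeros on a closed (compact, boundaryless) Riemannian manifold $\mathcal M$, and fix $\varepsilon>0$. Choose $\beta>0$ such that the flow of every field within $\varepsilon$ of $X$ in the $C^1$ norm satisfies $\|D\varphi_t\|\le e^{\beta|t|}$.

A compact invariant manifold is *normally attracting* if it is normally hyperbolic and has no unstable normal directions. Such a manifold attracts a neighborhood of itself.

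We say that a vector field $V$ **carries $X$** on $\mathcal A$ if:

- $\mathcal A$ is a normally attracting invariant $C^1$ manifold of $V$;
- some smooth map from a neighborhood of $\mathcal A$ to $\mathcal M$ restricts to a diffeomorphism $\mathcal A\to\mathcal M$;
- this diffeomorphism takes a positive constant multiple of $V|_{\mathcal A}$ to a field at $C^1$ distance less than $\varepsilon$ from $X$.

The constant is only a choice of time unit.

### 4.2 Derivation of the mechanism

The first step is a reduction to a system of the form
$$\frac{d}{dt}Z(v,y)=P(y),\qquad \dot y_j=\dot v-\alpha_jy_j\quad(j=1,\dots,m). \tag{5}$$
It can be solved for $\dot v$ wherever $Z_*:=\partial_vZ+\sum_j\partial_{y_j}Z$ is positive. Later $v$ will be a rescaled frequency of cooperators. The variables $y_j$ measure its recent changes and vanish when it has always been constant. Rule (3) will detect only the sign of $P(0)$.

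**PROPOSITION 1.** *There are numbers $\alpha_1,\dots,\alpha_m>\beta$ and polynomials $Z,P$ such that (5) carries $X$, without a change of time unit, on a manifold where $Z_*>0$. The value $P(0)$ can be made positive or negative at will.*

Proof in Appendix 4.

Next we idealize a short shift of fixed length in one role. Its effect on numbers is a factor $e^{\theta\ell}$, where $\ell>0$ for a receiver shift and $\ell<0$ for a donor shift.

A **loaded mechanism** is a finite, strongly connected directed graph, with loops and parallel edges allowed. Each edge $e:i\to j$ has an intensity $\Lambda_e>0$ and a *load* $\ell_e\in\mathbb R$. Its dynamics are given by (1) with
$$A(\theta)=\sum_{e:\,i\to j}\Lambda_e\big(e^{\theta\ell_e}E_{ji}-E_{ii}\big), \tag{6}$$
where the $E_{ji}$ are matrix units. Put $\Theta=S+\delta$.

**PROPOSITION 2.** *Let (5) be as in Proposition 1, and let $0<g_0<1$. There is a loaded mechanism such that:*

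*a) system (1) carries $X$ on a manifold of strictly positive states with $|g-g_0|<\varepsilon$;*

*b) both $\lambda(\Theta+1)-\lambda(\Theta)$ and $\lambda(-\Theta)-\lambda(-\Theta-1)$ have the sign of $P(0)$.*

Proof in Appendices 5 and 6.

**PROPOSITION 3.** *If a loaded mechanism has properties a) and b), then so does some neutral mechanism.*

Proof in Appendix 7.

## 5 How can the strategies coexist?

### 5.1 Main result: all flows without rest points

**THEOREM 3.** *Fix admissible $S,B,C,r$, a frequency $g_0\in(0,1)$ and $\varepsilon>0$. Let $X$ be a smooth vector field without zeros on a closed manifold $\mathcal M$. There is a neutral mechanism with the following properties.*

*a) System (1) has a normally attracting invariant manifold of mixed states, on which $|g-g_0|<\varepsilon$.*

*b) After a choice of time unit, the flow on this manifold is $C^1$ conjugate to the flow of a vector field on $\mathcal M$ within $\varepsilon$ of $X$ in the $C^1$ norm.*

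*c) $F(g)<0$ for every $g\in[0,1]$, and $rB(1-q^D)<Cq^D$.*

*There is also a neutral mechanism satisfying a) and b) for which both inequalities in c) are reversed.*

Proof in Appendix 8.

For example, take $\mathcal M$ to be a circle. Then cooperators can make up more than 99% of the population forever, on a stable cycle, although at every fixed frequency they would grow more slowly than noncooperators.

### 5.2 Case of hyperbolic attractors

By a hyperbolic attractor we mean a compact, transitive, uniformly hyperbolic attracting set of a smooth flow on a closed manifold. Examples are hyperbolic sinks, hyperbolic stable cycles and suspended solenoids.

**THEOREM 4.** *Fix admissible $S,B,C,r$. A hyperbolic attractor is orbit equivalent to an attractor of mixed states of (1), for some neutral mechanism, if and only if it is not a rest point.*

Proof in Appendix 8.

## 6 Discussion

### 6.1 Main result: the limits of the rule for cooperation

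Under neutral switching, the advantage $F$ always increases with the frequency of cooperators. An analysis of rest points therefore finds only dominance or bistability. For layered habitats this describes almost all trajectories. For general routines it can miss periodic and chaotic coexistence, even though the environment and all intensities are constant. This coexistence survives small changes of the intensities and payoffs, because normal attraction is an open property.

### 6.2 Restrictions and future extensions

Theorem 3 is an existence result. The mechanism depends on the payoffs and has many states and several time scales. The oscillations are small, and we give no lower bound on the size of their basin. In case c), rare cooperators cannot invade, so the theorem concerns the maintenance of altruism rather than its origin. We have also kept the constant relatedness of [2].

By Theorem 2, stable coexistence needs at least three states. We do not know the smallest sufficient number, or whether a reversible mechanism can suffice.

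## Appendix 1: Proof of Theorem 1

The function $\lambda$ is analytic, being a simple eigenvalue. It is convex, because the dominant eigenvalue of a matrix with nonnegative off-diagonal entries is convex in the diagonal [14]. It is not affine, since $\lambda(\theta)/\theta$ tends to $1-\chi$ at $+\infty$ and to $-\chi$ at $-\infty$. Hence $\lambda'$ is strictly increasing, and
$$F'(g)=b\,[\lambda'(\theta+\delta)-\lambda'(\theta)]>0.$$
At a mixed rest point, $q_N$ and $q_C$ are the dominant eigenvectors and $F(g)=0$. This proves uniqueness.

Let $\mathcal J$ be the Jacobian matrix there, in the coordinates $(g,q_N,q_C)$. Let $\mathcal J_0$ be its block for $(q_N,q_C)$ at fixed $g$. The eigenvalues of $\mathcal J_0$ are the differences between the nondominant and dominant eigenvalues of $A(\theta)$ and of $A(\theta+\delta)$. They have negative real parts, so $\det(-\mathcal J_0)>0$.

The Schur complement of $\mathcal J_0$ is the derivative of $\dot g$ along the curve of stable distributions, which is $g(1-g)F'(g)$. Thus
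$$\det(-\mathcal J)=-g(1-g)F'(g)\det(-\mathcal J_0)<0.$$
The monic characteristic polynomial of $\mathcal J$ is negative at zero, so it has a positive root. ∎

## Appendix 2: Proof of Theorem 2

Number the states along the line, so that $\xi_i$ is nondecreasing. Let $U(t,s)$ be the fundamental matrix of $\dot x=A(\vartheta(t))x$, where $\vartheta$ is continuous with values in $[-\Theta,\Theta]$. We use two standard facts.

- The entries of $U(s+1,s)$ lie between positive constants independent of $s$ and $\vartheta$. By Birkhoff's contraction theorem [17], any two positive solutions become asymptotically proportional.
- All $2\times2$ minors of $U(t,s)$, $t\geq s$, are nonnegative, because $A$ is tridiagonal with nonnegative off-diagonal entries [15, 16].

**a) Every mixed solution becomes ordered.** Call a positive state *ordered* if $n_C^i/n_N^i$ is nondecreasing in $i$. Fix a mixed solution. Let $x$ be a positive solution of $\dot x=A(\theta(t)+\delta)x$ for $t\geq1$, and put $y_i=x_i/n_N^i$. Then
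$$\dot y_i=\delta\xi_iy_i+a_i(y_{i-1}-y_i)+a_i'(y_{i+1}-y_i).$$
Here $a_i=\Lambda^{i-1,i}n_N^{i-1}/n_N^i$ and $a_i'=\Lambda^{i+1,i}n_N^{i+1}/n_N^i$ lie between positive constants, and terms with missing neighbors are omitted. The differences $\Delta_i=y_{i+1}-y_i$ satisfy
$$\dot\Delta_i=(\delta\xi_{i+1}-a_{i+1}-a_i')\Delta_i+a_i\Delta_{i-1}+a'_{i+1}\Delta_{i+1}+\delta(\xi_{i+1}-\xi_i)y_i .$$
This is an irreducible cooperative linear system. Its source term is nonnegative, and is positive at the boundary between the roles. Taking $x=n_C$ shows that ordered states remain ordered.

Now take $x(1)=n_N(1)$, so that $\Delta\geq0$. For $t\ge2$ and $t'\in[t-1,t]$, the ratios $y_j(t')/y_i(t)$ are bounded below by a positive constant. Variation of constants on $[t-1,t]$ gives $\Delta_i(t)\geq c\,y_i(t)$, with $c>0$ independent of $t$. Since $n_C$ becomes proportional to $x$, the solution is eventually ordered.

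**b) A comparison principle.** Start from an ordered state at time $0$. Let $(i_t)$ be the switching chain with initial law $q_N(0)$, and write $\xi(t)=\xi_{i_t}$. Put
$$z=\log\frac g{1-g},\qquad Y=\log\frac{q_C^{i_0}(0)}{q_N^{i_0}(0)}+\delta\int_0^t\xi(s)\,ds .$$
The Feynman–Kac formula gives $z(t)=z(0)+\Phi_t[\theta]$, where
$$\Phi_t[\vartheta]=\log\mathbb E\,e^{Y+\int_0^t\vartheta\xi}-\log\mathbb E\,e^{\int_0^t\vartheta\xi}.$$
Let $\vartheta\le\tilde\vartheta$ take values in $[-S,b-S]$, and put $W=\int_0^t(\tilde\vartheta-\vartheta)\xi$. Then
$$\Phi_t[\tilde\vartheta]-\Phi_t[\vartheta]=\int_0^1\!\!\int_0^1\operatorname{Cov}_{a,a'}(Y,W)\,da\,da'. \tag{7}$$
The covariance is taken under the law of the chain reweighted by $\exp(aY+a'W+\int_0^t\vartheta\xi)$.

Under this law, the joint distribution $(p_{ij})$ of the states at two times is a transposed matrix $U$ with rows and columns multiplied by positive numbers. For nondecreasing functions $f,\tilde f$ of these two states, the covariance is
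$$\sum_{i<i',\ j<j'}\big(f(i')-f(i)\big)\big(\tilde f(j')-\tilde f(j)\big)\big(p_{ij}p_{i'j'}-p_{ij'}p_{i'j}\big)\geq0 .$$
Hence (7) is nonnegative, so $\Phi_t$ is monotone.

Moreover, (7) tends to infinity with $t$ if $\tilde\vartheta-\vartheta$ is bounded below by a positive constant. Indeed, the reweighted chain has intensities $\Lambda^{i,j}h_j(s)/h_i(s)$, where $h_i(s)$ is the expected weight of the time interval $[s,t]$ given $i_s=i$. By the first standard fact, these ratios are uniformly bounded above and away from zero. So the variance of $\xi(s)$ is bounded away from zero for $1\le s\le t$, and a jump between $s$ and $s'$ has probability $O(|s-s'|)$. Thus, for some $c'>0$,
$$\operatorname{Cov}_{a,a'}(\xi(s),\xi(s'))\geq c'\qquad\text{when } s,s'\in[1,t],\ |s-s'|\le c'.$$
All remaining contributions to (7) are nonnegative, so (7) grows at least linearly.

**c) Conclusion.** For a constant $g_1$, the Perron–Frobenius theorem gives $|\Phi_t[bg_1-S]-F(g_1)t|\le K$, with $K$ independent of $t$ and of the initial distributions. By monotonicity,
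$$z(t)\geq z(0)+F(g_1)t-K\qquad\text{as long as } g\geq g_1. \tag{8}$$
The symmetric upper bound holds as long as $g\le g_1$.

Suppose $F(0)\geq0$. Then (8) with $g_1=0$ shows that $g$ stays above some $g_2>0$. Since $F(g_2)>0$, a second use of (8) gives $z\to\infty$. The case $F(1)\le0$ is symmetric.

Suppose $F(0)<0<F(1)$, and choose $g_1<1$ with $F(g_1)>0$. By (8), $z\to\infty$ once $z$ exceeds $\log(g_1/(1-g_1))+K$. Symmetrically, $z\to-\infty$ once $z$ is small enough. So one strategy is eliminated unless $z$ is bounded.

Take two solutions with the same ordered pair $(q_N(0),q_C(0))$ and with $\tilde z(0)>z(0)$. Monotonicity gives $\tilde z(t)-z(t)\geq\tilde z(0)-z(0)$ as long as $\tilde z\geq z$, and hence for all $t$. If both were bounded, then $\tilde\theta-\theta$ would be bounded away from zero. Step b) would give $\tilde z-z\to\infty$, a contradiction.

So each ordered pair of distributions has at most one exceptional initial frequency. By Fubini's theorem, the exceptional ordered states form a null set. By step a), every positive exceptional state is mapped into this set at some integer time. The time maps are local diffeomorphisms, so these states also form a null set. ∎

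## Appendix 3: Persistence of invariant manifolds

We use three standard results.

**(I)** Suppose that the flow on a compact invariant manifold satisfies $\|D\varphi_t\|\le\text{const}\cdot e^{\beta|t|}$. Suppose also that the linearized flow modulo the tangent bundle decays at an exponential rate greater than $\beta$. Then the manifold is normally attracting [20, 21]. For block triangular equations with bounded coefficients, it suffices to check the diagonal blocks.

**(II)** A normally attracting manifold persists under $C^1$ small perturbations of the vector field, as a $C^1$ close normally attracting manifold [20, 21]. Consequently, carrying $X$ is a $C^1$ open property. Indeed, if $\varpi$ is the smooth map in the definition, the field on $\mathcal M$ is a constant times $(D\varpi\,V)\circ(\varpi|_{\mathcal A})^{-1}$. This depends continuously on $V$ and $\mathcal A$ in the $C^1$ topology.

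**(III)** (Fenichel [22].) Let $V_\tau=\tau^{-1}V_0+V_1$ with $V_0,V_1$ smooth. Let $\mathcal E$ be a manifold of zeros of $V_0$ at which $DV_0$ has $\operatorname{codim}\mathcal E$ eigenvalues with negative real parts. The *reduced field* is the projection of $V_1$ onto $T\mathcal E$ along the range of $DV_0$.

Near any compact part of $\mathcal E$, and for small $\tau>0$, there is a locally invariant manifold of any prescribed finite smoothness. It attracts at a rate of order $1/\tau$. As $\tau\to0$ it converges to $\mathcal E$, and the field on it converges in $C^1$ to the reduced field. Hence, by (II), if the reduced field carries $X$, then so does $V_\tau$ for small $\tau$, on a nearby manifold.

Our population equations are homogeneous of degree one, and the radial direction is tangent to each $\mathcal E$ used below. We may therefore compute reduced fields and normal eigenvalues before passing to proportions.

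## Appendix 4: Proof of Proposition 1

Fix $\gamma>\beta$ and put $m=2\dim\mathcal M+2$. We write $Xh$ for the derivative of a function $h$ along $X$, and $\varphi_t$ for the flow of $X$.

**a) Embedding by derivatives.** There is a smooth function $h$ such that $(Xh,\dots,X^{m-1}h)$ embeds $\mathcal M$ in $\mathbb R^{m-1}$.

To see this, note that $X=\partial_1$ in suitable local coordinates. Equality of the images of two distinct points therefore imposes $m-1$ independent linear conditions on $h$. The same holds for the vanishing of the differential on a unit vector $\mathbf t$, because the operators $\partial_{\mathbf t}\partial_1^j$ have different orders. Pairs of points and unit vectors form manifolds of dimension less than $m-1$. By parametric transversality, a generic $h$ avoids both events.

Let $\varpi(w_1,\dots,w_{m-1})$ be a smooth left inverse of the embedding, defined near its image. We extend every function on $\mathcal M$ by composing it with $\varpi$. **These extensions do not depend on the coordinates $w_0$ and $w_m$ introduced below.** From now on $\partial_j=\partial/\partial w_j$.

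**b) Making the manifold attract.** Put $\iota=(h,Xh,\dots,X^{m-1}h)$ and consider
$$\dot w_j=w_{j+1}\quad(0\le j<m-1),\qquad \dot w_{m-1}=G(w_0,\dots,w_{m-1}). \tag{9}$$
For $G=X^mh$, the manifold $\iota(\mathcal M)$ is invariant and its flow is $\varphi_t$.

Along the orbit of $p$, identify the fibers of the quotient bundle $\mathbb R^m/T\iota(\mathcal M)$ by the linearized flow. Let $\mathbf e(t)$ be the class of the last basis vector at $\varphi_t(p)$, and put
$$W(p)=\int_0^1e^{-2\gamma t}\,\mathbf e(t)\mathbf e(t)^T\,dt .$$
A linear scalar equation of order $m$ with a free right-hand side is controllable on every interval, and so is its quotient. Hence $W$ is positive definite. It is smooth in $p$, and along orbits $\dot W\geq2\gamma W-\mathbf e\mathbf e^T$. Solutions of $\dot{\mathbf u}=-\frac12\mathbf e\mathbf e^TW^{-1}\mathbf u$ therefore satisfy
$$\frac d{dt}\,\mathbf u^TW^{-1}\mathbf u\le-2\gamma\,\mathbf u^TW^{-1}\mathbf u .$$

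Regard $\mathcal K=-\frac12\mathbf e^TW^{-1}$ as a linear form on $\mathbb R^m$ that vanishes on $T\iota(\mathcal M)$. We now take
$$G=X^mh+\mathcal K\cdot(w-\iota).$$
The flow on $\iota(\mathcal M)$ is unchanged, and the normal linearization of (9) decays at rate $\gamma$.

**c) An auxiliary function.** Let $\kappa_0=-\partial_0G$, which is a function on $\mathcal M$. It cannot vanish on a whole forward orbit. Otherwise the constant vector $(1,0,\dots,0)$ would solve the linearized equation there. By a), this vector is nowhere tangent to $\iota(\mathcal M)$, which contradicts b).

Also, $Xh$ cannot vanish on an orbit segment, since the embedding in a) would be constant on that segment. By compactness, there is $c>0$ such that every forward orbit meets $\{|\kappa_0Xh|>c\}$.

Choose $\rho$ with $\rho c>\max|X\kappa_0|$ and put $\kappa=e^{\rho h}\kappa_0$. Then $\kappa X\kappa\neq0$ on that set, so $\kappa^2$ is not constant on any forward orbit. Nor can it be nonincreasing on one, because it would then be constant on the limit set. Thus every forward orbit meets $\{\kappa X\kappa>0\}$.

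Take a smooth function $\psi$ that is zero on $(-\infty,0]$ and positive on $(0,\infty)$. Define
$$a=(X\kappa)^2\,\psi(\kappa X\kappa),\qquad \mu=\frac1{1+\kappa X\kappa\,\psi(\kappa X\kappa)} .$$
Then $a\geq0$, $\mu>0$, and
$$\mu\,(X\kappa+a\kappa)=X\kappa. \tag{10}$$
By compactness there is $T$ such that $\int_0^Ta(\varphi_tp)\,dt$ is bounded away from zero. Multiplying $\psi$ by a large constant, we make this integral at least $\gamma T$ for all $p$.

**d) Passing to the form (5).** Add a coordinate $w_m$ and put $E=e^{\rho h}(w_m-G)$. Let
$$V=\sum_{j<m}w_{j+1}\partial_j+Y\partial_m$$
be the field determined by $VE=-aE$. Identify $\mathcal M$ with its image under $(h,Xh,\dots,X^mh)$. On $\{E=0\}$ the field $V$ reduces to (9), and $E$ decays at rate $\gamma$ along $\mathcal M$. So $\mathcal M$ is normally attracting by (I). Define
$$Z=\mu E+(1-\mu)\kappa\,(w_0-h).$$
Then $\partial_0E=\partial_0Z=\kappa$ and $\partial_mZ=\mu\,\partial_mE>0$.

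Every smooth function $f$ satisfies $\partial_0(Vf)=V(\partial_0f)+(\partial_0Y)\partial_mf$. For $f=E$ this gives $(\partial_0Y)\partial_mE=-(X\kappa+a\kappa)$ on $\mathcal M$. For $f=Z$, using (10), it then gives
$$\partial_0(VZ)=X\kappa-\mu(X\kappa+a\kappa)=0\qquad\text{on }\mathcal M .$$
Consequently
$$P(w_1,\dots,w_m):=(VZ)(h,w_1,\dots,w_m)$$
agrees with $VZ$ to first order along $\mathcal M$.

The equations $\dot w_j=w_{j+1}$ for $j<m$, together with $\dot Z=P$, define the field $V+(\partial_mZ)^{-1}(P-VZ)\,\partial_m$. It has the same values and first derivatives as $V$ along $\mathcal M$, so it carries $X$.

The values of $P$ matter only near the compact image of $(Xh,\dots,X^mh)$. This image avoids the origin, because $(X^2h,\dots,X^mh)$ is the image of $X\neq0$ under the differential of the embedding in a). We may thus extend $P$ smoothly with $P(0)=1$ or with $P(0)=-1$. Now approximate $Z$ and $P$ by polynomials in $C^2$ on compact sets, keeping the sign of $P(0)$, and apply (II).

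Finally choose distinct $\alpha_j>\beta$. Writing $\mathsf D^jw_0$ for $w_j$, put
$$v=\prod_i(\mathsf D+\alpha_i)\,w_0,\qquad y_j=\mathsf D\prod_{i\ne j}(\mathsf D+\alpha_i)\,w_0 .$$
By Lagrange interpolation, the $y_j$ are linear coordinates for $(w_1,\dots,w_m)$, and $(v,y)$ are linear coordinates for $(w_0,\dots,w_m)$. Also $\dot y_j=\dot v-\alpha_jy_j$ and $\partial_m=\partial_v+\sum_j\partial_{y_j}$. This is (5), with $Z_*>0$. ∎

## Appendix 5: Loads that reproduce the current frequency

From now on $g=(\theta+S)/b$ is regarded as a function of $\theta$. Put $\theta_0=bg_0-S$, which is negative. For real numbers $H_l$ and weights $\nu(l)$, define
$$\phi_\nu(\theta)=\sum_l\nu(l)e^{\theta H_l},\qquad f_\nu(\theta)=(1-g)\phi_\nu(\theta+\delta)-g\phi_\nu(\theta).$$
The equation $f_\nu=0$ says that a random load with law $\nu$ turns equal numbers of the two strategies into numbers in the ratio $g:(1-g)$. We need this to hold to high order.

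**LEMMA.** *For every $L$ there are finitely many numbers $H_l$ and a strictly positive probability vector $\nu$ such that $f_\nu(\theta)=O(|\theta-\theta_0|^{L+1})$ and the linear map*
$$\tilde\nu\mapsto\Big(f_{\tilde\nu}(\theta_0),\dots,f_{\tilde\nu}^{(L)}(\theta_0),\ \sum_l\tilde\nu(l),\ \sum_l\tilde\nu(l)H_l\Big) \tag{11}$$
*is onto $\mathbb R^{L+3}$.*

*Proof.* Let $e_j(H)$ be the $j$-th derivative in $\theta$, at $\theta_0$, of $e^{\theta H}[(1-g)e^{\delta H}-g]$. It is a polynomial times $e^{(\theta_0+\delta)H}$ plus a polynomial of degree exactly $j$ times $e^{\theta_0H}$. Since $\theta_0$ differs from $0$ and from $\theta_0+\delta$, the functions $e_0,\dots,e_L,1,H$ are linearly independent. Choose finitely many points $H_l$ for which (11) is onto.

With the positive weight $\varrho(H)=e^{SH}(1+e^{\delta H})^{-1-b/\delta}$ we have
$$\varrho(H)\,e^{\theta H}\big[(1-g)e^{\delta H}-g\big]=-\frac1b\,\frac{\partial}{\partial H}\Big[e^{bgH}(1+e^{\delta H})^{-b/\delta}\Big].$$
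The last bracket and its derivative decay exponentially at both ends of the line, locally uniformly in $0<g<1$. Integrating in $H$ and differentiating in $\theta$, we obtain $\int\varrho\,e_j\,dH=0$ for all $j$.

Hence no nontrivial combination of $e_0,\dots,e_L$ is everywhere nonnegative. The convex cone generated by the vectors $\mathbf v(H)=(e_0(H),\dots,e_L(H))$ therefore lies in no closed half-space, and so equals $\mathbb R^{L+1}$. Write $-\sum_l\mathbf v(H_l)$ as a finite positive combination of such vectors. Add the corresponding points to the list and normalize the weights. ∎

## Appendix 6: Proof of Proposition 2

**a) The mechanism.** Let $k\geq1$ bound the degrees of $Z$ and $P$. Apply the Lemma with $L=4k+2$, and put
$$\omega=(1-g_0)\phi_\nu(\theta_0+\delta)>0.$$

Let $J=\{1,\dots,m\}\times\{1,\dots,k\}$, and let $j(a)$ be the first coordinate of $a\in J$. For $I\subset J$ and $\sigma\in\{-1,1\}^J$ write
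$$\sigma^I=\prod_{a\in I}\sigma_a,\qquad y^I=\prod_{a\in I}y_{j(a)},\qquad \alpha_I=\sum_{a\in I}\alpha_{j(a)},$$
and let $\#I$ be the size of $I$. Choose representations
$$Z=\sum_{j+\#I\le k}Z_{jI}\,v^jy^I,\qquad P=\sum_{\#I\le k}P_I\,y^I.$$

Let $\eta>0$ be small. A fixed right inverse of (11) gives positive probability vectors $\nu_\sigma=\nu+O(\eta)$, polynomial in $\eta$, such that
$$\bar H_\sigma:=\sum_l\nu_\sigma(l)H_l=\sum_l\nu(l)H_l-\eta\sum_{a\in J}\sigma_a, \tag{12}$$
$$f_{\nu_\sigma}(\theta)=-\sum_{j,I}Z_{jI}\,\eta^{L-j-2\#I}\sigma^I(\theta-\theta_0)^j+O(|\theta-\theta_0|^{L+1}). \tag{13}$$
Put also
$$\ell_\sigma=\frac1{\omega\delta}\sum_IP_I\,\eta^{L-1-2\#I}\sigma^I,\qquad\text{so that }\ \ell_\sigma^2=O(\eta^L). \tag{14}$$

The states are the pairs $(\sigma,l)$. With a second small parameter $\tau$, the edges are as follows.

| edge | intensity | load |
|---|---|---|
| $(\sigma,l)\to(\sigma,l')$ | $\nu_\sigma(l')/\tau$ | $H_{l'}-H_l$ |
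| change of sign of $\sigma_a$ | $\alpha_{j(a)}/2$ | $0$ |
| $(\sigma,l)\to(\sigma',l)$, for each $\sigma'$ | $\eta\,2^{-\#J}$ | $\ell_\sigma$ |

Then $A(\theta)=\tau^{-1}(\Pi_\theta-\mathrm{Id})+\Gamma(\theta)$. Here $\Pi_\theta$ is the projection
$$(\Pi_\theta n)(\sigma,l)=\nu_\sigma(l)e^{\theta H_l}u(\sigma),\qquad u(\sigma)=\sum_le^{-\theta H_l}n(\sigma,l). \tag{15}$$
The operator $\Gamma(\theta)$ acts on the variable $\sigma$ only:
$$\Gamma(\theta)u=\Gamma_0u+\eta\big(\langle e^{\theta\ell},u\rangle\pi-u\big).$$
In this formula $\pi$ is the uniform distribution, $\langle\cdot,\cdot\rangle$ is the scalar product, and $\Gamma_0$ is the symmetric matrix with $\Gamma_0\sigma^I=-\alpha_I\sigma^I$.

**b) The dominant eigenvalue.** The positive map $n\mapsto u$ in (15) intertwines $A(\theta)$ with $\Gamma(\theta)$, and $\pi$ is a positive eigenvector of $\Gamma(\theta)$. For every $\tau$, (14) therefore gives
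$$\lambda(\theta)=\eta\big(\langle e^{\theta\ell},\pi\rangle-1\big)=\eta^L\Big(\frac{P(0)}{\omega\delta}\,\theta+O(\eta)\Big),$$
uniformly for bounded $\theta$. This proves property b) for small $\eta$.

**c) The limit $\tau\to0$ at fixed $\eta$.** Write $x=(n_N,n_C)$ and $\Pi=\Pi_\theta\oplus\Pi_{\theta+\delta}$, where $\theta=\theta(x)$. The fast field is $V_0(x)=(\Pi-\mathrm{Id})x$. Its zeros form the manifold $\mathcal E$ of points
$$n_N=\nu_\sigma(l)e^{\theta H_l}u_N(\sigma),\qquad n_C=\nu_\sigma(l)e^{(\theta+\delta)H_l}u_C(\sigma)$$
for which $g$ is the actual frequency of cooperators. This condition is
$$\Psi(\theta,u_N,u_C):=\sum_\sigma\Big[(1-g)\,u_C(\sigma)\phi_{\nu_\sigma}(\theta+\delta)-g\,u_N(\sigma)\phi_{\nu_\sigma}(\theta)\Big]=0 .$$
The codimension of $\mathcal E$ is $\dim\ker\Pi$.

On $\mathcal E$ we have $DV_0=\Pi-\mathrm{Id}+(\Pi'x)\,d\theta$, where $\Pi'=\partial\Pi/\partial\theta$. The vector $\Pi'x$ has coordinates $(H_l-\bar H_\sigma)\,n_s(\sigma,l)$, so it lies in $\ker\Pi$. Thus $DV_0$ maps into $\ker\Pi$, and its eigenvalues on this space are $-1$ and $-1+d\theta(\Pi'x)$. Since
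$$d\theta=\frac b{|x|}\big[(1-g)\,d|n_C|-g\,d|n_N|\big],$$
the last eigenvalue equals $b\Psi_*/|x|$, where
$$\Psi_*=\partial_\theta\Psi(\theta,u_N,u_C)-\Psi(\theta,\bar Hu_N,\bar Hu_C).$$
Here $\bar H$ denotes multiplication by $\bar H_\sigma$, and $\partial_\theta$ also acts on $g$.

So (III) applies where $\Psi_*<0$, and there the range of $DV_0$ is $\ker\Pi$. The map (15) annihilates this range. Differentiating (15) along the reduced flow therefore gives
$$\dot u_N=\Gamma(\theta)u_N-\dot\theta\,\bar Hu_N,\qquad \dot u_C=\Gamma(\theta+\delta)u_C-\dot\theta\,\bar Hu_C . \tag{16}$$
The value of $\dot\theta$ is determined by $\dot\Psi=0$. In that equation the coefficient of $\dot\theta$ is exactly $\Psi_*$.

**d) The reduced system for small $\eta$.** Divide $u_N$ and $u_C$ by $|u_N|$. This does not affect the last statement, because $\Psi$ is linear in $(u_N,u_C)$ and vanishes on $\mathcal E$. Introduce variables $v$, $y_I$ for all $I\subset J$, and $\zeta$ by
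$$\theta=\theta_0+\eta v,\qquad M_I:=\langle\sigma^I,u_N\rangle=\eta^{2\#I}y_I,\qquad u_C=u_N+\eta^L\zeta ,$$
so that $y_\emptyset=1$. On bounded sets of these variables, $u_N$ and $u_C$ tend to $\pi$ as $\eta\to0$. In particular they are positive.

Let $\hat Z$ and $\hat P$ be obtained from $Z$ and $P$ by replacing each monomial $y^I$ with the variable $y_I$. Below, $O(\eta)$ denotes $\eta$ times a function analytic in $\eta$ and the new variables. The symbol $\mathcal R$ denotes any term $O(\eta)+O(\eta)\dot v$.

For $I\ne\emptyset$, equations (12) and (16) give
$$\dot M_I=-\big(\alpha_I+\eta\langle e^{\theta\ell},u_N\rangle\big)M_I+\eta^2\dot v\sum_{a\in J}\big(M_{I\triangle\{a\}}-M_{\{a\}}M_I\big),$$
where $\triangle$ is the symmetric difference. Hence
$$\dot y_I=-\alpha_Iy_I+\dot v\sum_{a\in I}y_{I\setminus\{a\}}+\mathcal R. \tag{17}$$
Subtracting the two equations (16) and using (14), we obtain
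$$\dot\zeta=\Gamma_0\zeta+\eta^{1-L}\big\langle e^{(\theta+\delta)\ell}-e^{\theta\ell},u_N\big\rangle\pi+\mathcal R=\Gamma_0\zeta+\omega^{-1}\hat P\,\pi+\mathcal R. \tag{18}$$
Finally, (13) gives
$$\eta^{-L}\Psi=\sum_\sigma\Big[(1-g)\zeta(\sigma)\phi_{\nu_\sigma}(\theta+\delta)+\eta^{-L}u_N(\sigma)f_{\nu_\sigma}(\theta)\Big]=\omega|\zeta|-\hat Z+O(\eta). \tag{19}$$

Thus $\Psi=0$ determines $|\zeta|$. The variables $v$, $(y_I)_{I\neq\emptyset}$ and $\zeta^\perp=\zeta-|\zeta|\pi$ are coordinates on $\mathcal E$ modulo scaling. In the time derivative of (19), the coefficient of $\dot v$ is
$$\eta^{1-L}\Psi_*=-\hat Z_*+O(\eta),\qquad \hat Z_*:=\partial_v\hat Z+\sum_{I\neq\emptyset}\frac{\partial\hat Z}{\partial y_I}\sum_{a\in I}y_{I\setminus\{a\}} .$$
On a compact set where $\hat Z_*>0$, we therefore have $\Psi_*<0$ for small $\eta$. On such a set, the reduced field converges in $C^1$, as $\eta\to0$, to the field defined by
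$$\frac d{dt}\hat Z=\hat P,\qquad \dot y_I=-\alpha_Iy_I+\dot v\sum_{a\in I}y_{I\setminus\{a\}},\qquad \dot\zeta^\perp=\Gamma_0\zeta^\perp. \tag{20}$$

**e) Conclusion.** Put $y_j=y_{\{(j,1)\}}$ and $\Delta_I=y_I-y^I$. Under (20),
$$\dot\Delta_I=-\alpha_I\Delta_I+\dot v\sum_{a\in I}\Delta_{I\setminus\{a\}},\qquad\Delta_\emptyset=0 .$$
So the manifold $\{\Delta=0,\ \zeta^\perp=0\}$ is invariant. On it $\hat Z_*=Z_*$, and (20) is exactly (5). The equations transverse to it are triangular, with decay rates $\alpha_I>\beta$.

By (I) and Proposition 1, system (20) carries $X$. By (II), the reduced field carries $X$ for small $\eta$, on a manifold where $\Psi_*<0$ and $g-g_0=O(\eta)$. Fix such an $\eta$, and then choose $\tau$ small and apply (III). This proves property a). ∎

## Appendix 7: Proof of Proposition 3

We make three successive replacements.

**a) Approximating the exponentials.** In (6), replace $e^{\theta\ell_e}$ by $(1-\theta\ell_e/K)^{-K}$, where the integer $K$ exceeds $(\Theta+1)\max_e|\ell_e|$. As $K\to\infty$, these functions converge to the exponentials in $C^1$ on $[-\Theta-1,\Theta+1]$. By (II), both properties hold for large $K$. Fix such a $K$.

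**b) Replacing loads by shifts.** Temporarily give the original states the value $\xi=0$ in (2). Keep each edge of zero load, with intensity $\tau\Lambda_e$, where $\tau$ is a new small parameter.

Replace every other edge $e:i\to j$ by a row of $K$ new states. These are receiver states if $\ell_e>0$ and donor states if $\ell_e<0$. Their common value $\xi$ thus has the sign of $\ell_e$. The row is entered from $i$ with intensity $\tau\Lambda_e$. Each of its states is left for the next one, and the last one for $j$, with intensity $\rho_e=K\xi/\ell_e>0$.

After division by $\tau$, the growth matrix is $\tau^{-1}A_0(\theta)+A_1$. The matrix $A_0(\theta)$ vanishes, for every $\theta$, on the vectors whose row states are empty. These vectors form $\mathcal E$, and on it $DV_0=A_0(\theta)\oplus A_0(\theta+\delta)$. The nonzero eigenvalues of $A_0(\theta)$ are
$$-\rho_e(1-\theta\ell_e/K)<0.$$
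Modulo the range of $A_0(\theta)$, a unit mass in a row state is equivalent to the mass $(1-\theta\ell_e/K)^{-1}$ in the next state. So the reduced field is the field obtained in a). By (III), the new system carries $X$ for small $\tau$.

The new invariant manifold consists of positive states. The coordinates at the original states are positive by closeness. Each row coordinate satisfies, in proportions, an equation $\dot x=-c(t)x+c'x_{\rm prev}$, where $x_{\rm prev}$ is the preceding coordinate and $c'>0$. Here $c(t)$ is bounded below by a positive constant, because the mean growth rate vanishes on $\mathcal E$. Orbits on the manifold are bounded for all real times. Variation of constants from $-\infty$ then gives positivity, by induction along the row.

**c) Removing the states with $\xi=0$.** Replace each original state by a pair consisting of a donor state and a receiver state. Inside the pair, the donor becomes a receiver with intensity $\chi/\tau'$, and the receiver becomes a donor with intensity $(1-\chi)/\tau'$. Both members inherit the outgoing transitions, and incoming transitions lead to the donor member.

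The stationary mean of $\xi$ in a pair is $\chi(1-\chi)-(1-\chi)\chi=0$. Hence the reduced field for $\tau'\to0$ is the field obtained in b), and (III) applies again. The result is a neutral mechanism with property a).

In b) and c), the growth matrix at a fixed $\theta\in[-\Theta-1,\Theta+1]$ is a linear singular perturbation of the preceding one. In the appropriate time unit, each of its eigenvalues either converges to an eigenvalue of the reduced matrix or has real part tending to $-\infty$. Every eigenvalue of the reduced matrix is such a limit. So the dominant eigenvalue converges, and the strict inequalities of property b) are preserved. ∎

## Appendix 8: Proofs of Theorems 3 and 4

**Theorem 3.** Apply Propositions 1–3 with $P(0)<0$. This gives a) and b), together with $\lambda(\Theta+1)<\lambda(\Theta)$. By convexity, $\lambda'<0$ on $(-\infty,\Theta]$. The interval $[-\Theta,\Theta]$ contains $0$, and contains $bg-S$ and $bg-S+\delta$ for every $g\in[0,1]$. Hence $F<0$ on $[0,1]$ and $\lambda'(0)<0$, which is c).

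With $P(0)>0$ we have $\lambda(-\Theta-1)<\lambda(-\Theta)$. Then $\lambda'>0$ on $[-\Theta,\infty)$, and both inequalities are reversed. ∎

**Theorem 4.** A rest point is excluded by Theorem 1. Let $\Omega$ be any other hyperbolic attractor, of a field $X_0$ on a closed manifold $\mathcal M_0$. Rest points are isolated in a hyperbolic set and $\Omega$ is connected, so $\Omega$ contains no rest point.

Choose a smooth function $\psi$ on $\mathcal M_0$ that equals $0$ near $\Omega$ and $1$ at all zeros of $X_0$. On $\mathcal M_0\times(\mathbb R/2\pi\mathbb Z)$, with angular coordinate $s$, the field
$$X=X_0+(2\psi-\sin s)\,\partial_s$$
has no zeros, and $\Omega\times\{0\}$ is a hyperbolic attractor of it. Hyperbolic attractors persist, up to orbit equivalence, under $C^1$ small perturbations [23]. It remains to apply Theorem 3 with small $\varepsilon$. ∎
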